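\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Global Structural Controllability of Discrete-Time Recurrent Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a linear network, Lin's theorem decides from the graph alone whether a set of nodes controls the network for almost all weights. This paper determines when the same criterion gives exact global controllability of the recurrent network $x(t+1)=\sigma(Ax(t)+b)$ with unconstrained inputs. The activation function $\sigma$ is common to all nodes and is assumed continuous, surjective and regular at infinity. Up to sign, this covers every continuous surjection given by a finite formula in arithmetic operations, $\exp$, $\log$ and $\max$. We prove that Lin's theorem holds for $\sigma$ if and only if $\sigma$ is asymptotically odd. Invertibility is neither necessary nor sufficient, and the growth rate is irrelevant. For asymptotically odd $\sigma$, every graph, almost all weights and all biases, the minimum number of control nodes is therefore given by a matching formula, and $n^3+1$ steps suffice for any state transfer in an $n$-node network. For every other $\sigma$ in the class, including Leaky-ReLU, there are bounded-degree graphs for which the formula gives one node, while an open set of positive weights and small biases requires more than $n/4$. The positive result extends to networks with generic polynomial update functions of a common odd degree.
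\end{abstract}

\section{Introduction}
A large network can usually be actuated at only a few of its nodes, and its wiring is usually known much better than its weights. One would therefore like to read from the graph which nodes must be controlled. For linear dynamics this is possible. By Lin's theorem \cite{lin,shields}, a node set controls the network for almost all weights exactly when it satisfies a reachability condition and a matching condition. The theorem underlies the matching approach to network control \cite{liu}, and a smallest such set can be found in polynomial time \cite{pequito,olshevsky}. Applied to a nonlinear network through linearization, however, it gives only local information.

Nonlinear results are of several kinds. Accessibility, which is weaker than controllability, has been studied for recurrent networks \cite{albertini} and, in structural form, for networks whose update functions may be varied freely \cite{angulo}. Sontag and Sussmann proved global controllability of continuous-time $\tanh$ networks in which every neuron receives an input \cite{sontag}. Bounded perturbations of controllable linear systems can be treated by fixed-point arguments \cite{lukes}. The usefulness of odd symmetry in continuous time goes back to Brunovsk\'y \cite{brunovsky} and to Jurdjevic and Kupka \cite{jurdjevic}, whose theorem on odd polynomial systems is the basis of recent structural results for hypergraphs \cite{pickard}. For prescribed discrete-time polynomial systems, symbolic controllability tests were developed in \cite{nesic}.

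The starting point of this paper is the work of Sun, Ching, Azuma and Akutsu \cite{sun}. They determined the best-case and worst-case numbers of control nodes for Leaky-ReLU networks with positive weights and bounded outdegree. Their general bound is obtained from an observability bound by reversing all edges, and they point out that the argument applies to any bijective activation function. It uses node sets for which the update equations can be solved one unknown at a time, and it does not give the minimum for an individual network. This leads to the question studied here: for which activation functions is that minimum the one predicted by linear theory?

We answer this question for all activation functions that are regular at infinity in the sense of Section~\ref{sec:form}. Our contributions are the following.
\begin{itemize}
\item[(i)] If a regular $\sigma$ is asymptotically odd, then Lin's conditions characterize global controllability on every graph, for almost all weights and all biases. This gives the exact minimum number of control nodes. Examples are $\sinh s$, $\operatorname{arsinh}s$, all signed powers, and non-injective functions such as $s^3-s$ and soft thresholding.
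\item[(ii)] If a regular $\sigma$ is not asymptotically odd, then the linear prediction can be wrong by $n/4$ nodes on an open set of positive weights and small biases. In particular, edge reversal does not in general turn an observable Leaky-ReLU network into a controllable one.
\item[(iii)] Lin's conditions also characterize global controllability of almost all networks with polynomial update functions of a common odd degree.
\end{itemize}
When $\sigma$ is asymptotically linear, (i) follows from Lin's theorem by the classical fixed-point argument. In general there is no linear system to compare with. For power growth we use the Borsuk--Ulam theorem to produce a closed trajectory along which the network can be steered in every direction. Steering around such a trajectory is the idea of Coron's return method \cite{coron}. For slower or faster growth we count how many cancellations generic weights permit.

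\section{Problem Formulation}\label{sec:form}
Scalar functions act componentwise on vectors, $\|\cdot\|$ is the maximum norm, and ``almost all'' refers to Lebesgue measure. Let $G=(V,E)$ be a directed graph with $n$ nodes, with loops allowed. The network is
\[
x_i(t+1)=\sigma\big(z_i(t+1)\big),\qquad z_i(t+1)=\sum_{j:(j,i)\in E}a_{ij}x_j(t)+b_i ,
\]
with real weights $a_{ij}$ and biases $b_i$. As in \cite{sun}, the states of a set $S$ of \emph{control nodes} may be assigned arbitrarily at all times $t\ge1$. The network is \emph{controllable from $S$} if every initial state can be steered to every target state in $\R^V$ in finitely many steps.

If $\sigma$ is not surjective, as for ReLU or $\tanh$, every node must be a control node. We therefore consider surjective functions. A continuous $\sigma:\R\to\R$ is called \emph{regular} if
\begin{itemize}
\item[(R1)] $\sigma(s)\to\pm\infty$ as $s\to\pm\infty$, and $\sigma$ is strictly increasing on $(-\infty,-s_0]$ and on $[s_0,\infty)$ for some $s_0>0$;
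\item[(R2)] for every real $\lambda\ne0$, the ratio $\sigma(\lambda s)/\sigma(s)$ has a limit in $[-\infty,\infty]$ as $s\to+\infty$.
\end{itemize}
These conditions exclude oscillation at infinity. Suppose that a continuous surjection $\sigma$ is definable in an o-minimal structure, for example by a finite formula in arithmetic operations, $\exp$, $\log$ and $\max$ \cite{wilkie}. Definable functions are eventually constant or strictly monotone \cite{dries}, so $\sigma$ or $-\sigma$ is regular. Replacing $\sigma$ by $-\sigma$ amounts to negating the states and the weights.

For $\lambda\ge1$, the limit in (R2) is a nondecreasing multiplicative function of $\lambda$ with values in $[1,\infty]$. Hence it equals $\lambda^p$ for some $p\in[0,\infty)$, or it is infinite for all $\lambda>1$, in which case we put $p=\infty$. This \emph{growth index} $p$ is Karamata's index of regular variation. It is $0$ for $\operatorname{arsinh}s$, $3$ for $s^3-s$, and $\infty$ for $\sinh s$.

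A regular $\sigma$ is \emph{asymptotically odd} if, for every $\lambda>1$,
\begin{equation}\label{eq:odd}
\lambda^{-1}\sigma(s/\lambda)\le-\sigma(-s)\le\lambda\,\sigma(\lambda s)\qquad\text{for all sufficiently large }s .
\end{equation}
For $p<\infty$ this is equivalent to $\sigma(-s)/\sigma(s)\to-1$. The Leaky-ReLU function $\max(s,\alpha s)$, $0<\alpha<1$, is regular but not asymptotically odd.

We next introduce the graph conditions. Put $F=V\setminus S$ and $d=|F|$. We call $S$ a \emph{Lin set} if
\begin{itemize}
\item[(L1)] every node of $F$ is reachable from $S$ by a directed path;
\item[(L2)] there is an injective map $m:F\to V$ with $(m(i),i)\in E$ for all $i\in F$.
\end{itemize}
Let $N$ be the number of \emph{source components}, that is, strongly connected components that no edge enters from outside. Form a bipartite graph whose right vertices are the nodes of $G$ and whose left vertices are the nodes and the source components. Join the right vertex $i$ to its in-neighbors and to the source component containing it, if there is one. Let $\nu$ be the size of a maximum matching of this graph.

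In the proofs we assume $d\ge1$, since $S=V$ is trivial, and write
\begin{equation}\label{eq:sys}
x_F(t+1)=\sigma\big(Mx(t)+b\big),
\end{equation}
where $M$ is the $F\times V$ matrix of weights. For fixed $x_F(0)$, let $\Phi_T$ map the input sequence $u=(x_S(0),\dots,x_S(T-1))$ to $x_F(T)$. If $\Phi_T$ is onto for every $x_F(0)$, then any transfer can be made in $T+1$ steps, and hence in any larger number of steps. The extra step is needed because the control nodes can be assigned only from time $1$.

We use two classical theorems \cite{deimling}. By the Borsuk--Ulam theorem, a continuous odd map from the unit sphere of $\R^{d+1}$ to $\R^d$ has a zero. By Borsuk's theorem, a continuous odd map from a closed ball centered at $0\in\R^d$ to $\R^d$, with no zero on the boundary, has odd degree. Any map homotopic to it without boundary zeros therefore has a zero.

\section{Exact Minimum Number of Control Nodes}
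The role of symmetry can be seen on three nodes. Let $x_1$ be the control node, and let
\[
x_2(t+1)=\sigma\big(a\,x_2(t)+x_1(t)\big),\qquad x_3(t+1)=\sigma\big(a'x_3(t)-x_1(t)\big),
\]
with $a,a'>0$ and $x_2(0)=x_3(0)=0$. The difference $z_2(2)-z_3(2)$ can be set freely by $x_1(1)$. The sum is $a\sigma(s)+a'\sigma(-s)$, where $s=x_1(0)$. If $\sigma$ is an odd surjection and $a\ne a'$, the sum takes every real value. For Leaky-ReLU with $\alpha<a/a'<1/\alpha$, it is never negative. Our main theorem shows that, on all graphs, asymmetry is the only thing that can invalidate Lin's criterion.

\begin{theorem}\label{thm:main}
For a regular activation function $\sigma$, the following are equivalent.
\begin{itemize}
\item[(a)] $\sigma$ is asymptotically odd.
\item[(b)] For every graph, almost all real weights and all biases, the network is controllable from $S$ if and only if $S$ is a Lin set.
\item[(c)] For every graph, almost all positive weights and zero biases, the minimum number of control nodes is $n+N-\nu$.
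\end{itemize}
If they hold, then for almost all real weights and all biases the minimum number of control nodes is $n+N-\nu$, and every Lin set can perform every state transfer in $n^3+1$ steps.
\end{theorem}

The proof is completed in Section~\ref{sec:lower}. We begin with the elementary part. The formula in the next lemma is the known solution of the linear problem \cite{pequito,olshevsky}.

\begin{lemma}\label{lem:nec}
If $\sigma$ is regular and the network is controllable from $S$, then $S$ is a Lin set. The minimum size of a Lin set is $n+N-\nu$.
\end{lemma}
(Proof) The nodes not reachable from $S$ evolve independently of the input. From a given initial state they take only countably many values, so (L1) is necessary.

If (L2) fails, all $d\times d$ minors of $M$ vanish, and $Mx+b$ stays in a proper affine subspace. Choose $z$ outside this subspace, with entries so large that $\sigma$ takes the value $\sigma(z_i)$ only at $z_i$. Then $x_F(t)\ne\sigma(z)$ for all $t\ge1$.

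Condition (L1) says that $S$ meets every source component. A Lin set thus gives a matching of size $n-|S|+N$, so $|S|\ge n+N-\nu$. Conversely, take a maximum matching. Select the right vertices that are unmatched or matched to a source component, and one node from each unmatched source component. This is a Lin set of size at most $n-\nu+N$. \qed

For sufficiency we need a schedule that sends one input value to each node of $F$. A \emph{walk} from $i\in F$ is a sequence $\gamma(0)=i,\gamma(1),\dots,\gamma(l)$ in which each term is an in-neighbor of the preceding one, and the last term, and no other, lies in $S$. Its length is $l$. Two walks $\gamma,\gamma'$ \emph{collide} if $\gamma(\tau)=\gamma'(\tau)$ for some $\tau$. A \emph{linking} consists of one walk from each $i\in F$, no two of which collide. Its length is that of its longest walk.

Given a horizon $T$ at least this length, we say that $\gamma$ occupies node $\gamma(\tau)$ at time $T-\tau$. A linking then becomes a family of $d$ disjoint paths in the time-expanded graph, as in \cite{murota}. These paths begin at $d$ distinct input coordinates $x_s(t)$, $s\in S$, which we call the \emph{inputs of the linking}. The next lemma is based on Lin's decomposition into paths and cycles.

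\begin{lemma}\label{lem:link}
Let $S$ be a Lin set. There exist
\begin{itemize}
\item an in-neighbor $\mathrm{pa}(i)$ of each $i\in F$, such that iterating $\mathrm{pa}$ leads every node to $S$,
\item costs $c_e$ on the edges entering $F$, zero on the \emph{tree edges} $(\mathrm{pa}(i),i)$ and positive on all others, and
\item a linking $\Gamma^*$ of length at most $n(n-1)$,
\end{itemize}
such that every other linking of length at most $n^2$ has strictly larger total cost. Edges are counted with multiplicity.
\end{lemma}
(Proof) Since $m$ is injective, iterating $m$ from $i\in F$ either reaches $S$ or returns to $i$. Let $V_0$ consist of $S$ and the nodes of the first kind. The other nodes form disjoint cycles. By (L1) we can order these as $C_1,\dots,C_\kappa$ so that some $g_j\in C_j$ has an in-neighbor $h_j\in V_{j-1}$, where $V_j=V_0\cup C_1\cup\dots\cup C_j$. Put $\mathrm{pa}(g_j)=h_j$, and $\mathrm{pa}(i)=m(i)$ for all other $i\in F$. Iterating $\mathrm{pa}$ leads to $S$. Let $f_j=(m(g_j),g_j)$ be the edge that closes $C_j$.

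We construct $\Gamma^*$ greedily. The walks from $V_0\setminus S$ follow $m$. They do not collide, and their lengths are at most $L_0=n-1$. Suppose that the walks from $V_{j-1}$ have been chosen, stay in $V_{j-1}$, and have lengths at most $L_{j-1}$. For $i\in C_j$ and $k\ge0$, the \emph{$k$-th candidate} follows $m$ around $C_j$, using $f_j$ exactly $k$ times, then steps from $g_j$ to $h_j$ and follows $\mathrm{pa}$. It reaches $h_j$ at step $\tau_i+k|C_j|$, where $\tau_i$ runs through $1,\dots,|C_j|$ as $i$ runs through $C_j$.

Candidates from different nodes of $C_j$ never collide. Inside $C_j$ this follows from injectivity, and outside $C_j$ they follow the same simple path with different delays. For each $i\in C_j$, choose the least $k$ for which the candidate avoids collision with the walks from $V_{j-1}$. Any $k$ with $\tau_i+k|C_j|>L_{j-1}$ has this property. The chosen walk therefore has length at most
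\[
L_{j-1}+|C_j|+|V_{j-1}|-1\le L_{j-1}+n-1=:L_j .
\]
Since $\kappa\le n-1$, the length of $\Gamma^*$ is at most $n(n-1)$.

The \emph{profile} of a linking is $(P_0,\dots,P_\kappa)$, where $P_j$ counts the uses of $f_j$ for $j\ge1$, and $P_0$ counts the uses of all other non-tree edges. Suppose that the profile of $\Gamma$ is lexicographically at most that of $\Gamma^*$. Then $P_0(\Gamma)=0$, so the walks from $V_0$ agree in the two linkings. Assume inductively that the walks from $V_{j-1}$ agree and that no other walk of $\Gamma$ uses $f_1,\dots,f_{j-1}$. Then the profiles agree before position $j$, so $P_j(\Gamma)\le P_j(\Gamma^*)$. Each walk of $\Gamma$ from $C_j$ must be a candidate, with $k$ at least the greedy value. In $\Gamma^*$, only the walks from $C_j$ use $f_j$. Hence the walks from $C_j$ agree, and no other walk of $\Gamma$ uses $f_j$. By induction, $\Gamma=\Gamma^*$.

Finally, let $B=n^3+1$. Give $f_j$ the cost $B^{\kappa-j}$ and every other non-tree edge the cost $B^\kappa$. For a linking of length at most $n^2$, the profile is the base-$B$ expansion of the total cost. \qed

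\section{Controllability for Activation Functions of Power Growth}
We first consider the case $0<p<\infty$. Let $\phi(s)=\operatorname{sgn}(s)|s|^p$. The \emph{model network} is
\[
x_F(t+1)=\phi\big(Mx(t)\big),\qquad x_F(0)=0,
\]
and its end-point map is denoted by $\Phi^0_T$. Put $H=n^2$.

We want a point at which $\Phi^0_H$ has full rank. As $\phi$ need not be analytic at $0$, one good choice of real weights would not settle the other sign patterns. We therefore continue each analytic piece into the complex domain and use estimates that involve only absolute values.

\begin{lemma}\label{lem:rank}
Let $S$ be a Lin set. For almost all $M$, there is an input sequence near which $\Phi^0_H$ is analytic and at which its Jacobian has rank $d$.
\end{lemma}
(Proof) Let $w\in\R^D$ list the weights of the edges entering $F$ and the inputs. For $v=(i,t)$ with $i\in F$ and $1\le t\le H$, regard $z_v=z_i(t)$ and $x_v=\phi(z_v)$ as functions of $w$. Order the pairs $v$ by time.

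Call $w$ \emph{ordinary} if each $z_v$ is either nonzero at $w$ or identically zero near $w$. The ordinary points form an open set of full measure. Indeed, $z_v$ is analytic on the open set where the condition holds for all earlier pairs. On each connected component of that set, it vanishes either identically or only on a null set.

Fix an ordinary point $w_0$. We construct a connected complex manifold $X$, a local biholomorphism $\pi:X\to\mathbb C^D$ with dense image, and a base point above $w_0$, with the following properties. The germs of all $z_v$ and $x_v$ at $w_0$ extend holomorphically to $X$, and for each $v$,
\begin{equation}\label{eq:mod}
\text{$z_v$ is identically zero or nowhere zero on $X$,}\qquad |x_v|=|z_v|^p .
\end{equation}
Start with $X=\mathbb C^D$ and treat the pairs in order. The next $z_v$ is defined on $X$ by $z_i(t)=\sum_ja_{ij}x_j(t-1)$. If it vanishes at the real points near the base point, it vanishes on $X$ by the identity theorem, and we put $x_v=0$. Otherwise $z_v(w_0)\ne0$. The set $X\setminus\{z_v=0\}$ is connected, open and dense in $X$, and we replace $X$ by its universal cover. With $\eta=\operatorname{sgn}z_v(w_0)$, put $x_v=\eta\exp(p\log(\eta z_v))$, using the logarithm that is real at the base point. Since $p$ is real, \eqref{eq:mod} holds.

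Let $w^\circ$ be the point at which the tree edges have weight $1$, the other edges have weight $0$, and all inputs equal $1$. Consider points of $X$ whose images tend to $w^\circ$. By induction on $t$, we have $|z_i(t)|-|x_{\mathrm{pa}(i)}(t-1)|\to0$. Thus $|x_i(t)|$ tends to $1$ if $\mathrm{pa}$ leads $i$ to $S$ within $t$ steps, and to $0$ otherwise. Hence there is a complex neighborhood $\Omega$ of $w^\circ$ such that $\frac12\le|z_i(t)|\le2$ on $\pi^{-1}(\Omega)$ whenever $t\ge n$. This set is nonempty because $\pi(X)$ is dense. By \eqref{eq:mod}, these $z_v$ vanish nowhere on $X$. For these $v$, the functions $\chi_v=p\,x_v/z_v$ are holomorphic and equal $\phi'(z_v)$ at the real points near $w_0$. They satisfy $C^{-1}\le|\chi_v|\le C$ on $\pi^{-1}(\Omega)$ for some $C\ge1$.

Let $U$ be the set of inputs of $\Gamma^*$ for the horizon $H$. They all occur at times at least $H-n(n-1)=n$. Let $J$ be the Jacobian determinant of $x_F(H)$ with respect to the coordinates in $U$. By the chain rule, each entry of this Jacobian is a sum over paths of the time-expanded graph. Lindstr\"om's lemma \cite{lindstrom} expresses the determinant of such a matrix as a signed sum over families of disjoint paths. Thus, near $w_0$,
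\[
J=\sum_{\Gamma}\pm\,a^\Gamma\prod_{v\in\Gamma}\chi_v .
\]
Here $\Gamma$ ranges over the linkings with input set $U$, $a^\Gamma$ is the product of the weights used by $\Gamma$, and $v$ ranges over the occupied pairs $(i,t)$ with $i\in F$. This formula extends $J$ to $X$. On $\pi^{-1}(\Omega)$,
\begin{equation}\label{eq:J}
|J|\ge C^{-dH}|a^{\Gamma^*}|-C^{dH}\sum_{\Gamma\ne\Gamma^*}|a^\Gamma| .
\end{equation}
Give each edge $e$ the weight $\varepsilon^{c_e}$ and set all inputs to $1$. For small $\varepsilon>0$ this point lies in $\Omega$, and the right side of \eqref{eq:J} is positive there by Lemma~\ref{lem:link}. It remains positive on a complex neighborhood, which meets $\pi(X)$. Hence $J\not\equiv0$ on $X$, and so $J\ne0$ at almost every real point near $w_0$.

Since $w_0$ was any ordinary point, almost every $w$ is ordinary with $J(w)\neq0$. Fubini's theorem completes the proof. \qed

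The next proposition turns this local property into a global one. It needs no further genericity.

\begin{proposition}\label{prop:power}
Let $\sigma$ be regular and asymptotically odd, with $0<p<\infty$. Suppose that $M$ has rank $d$ and satisfies the conclusion of Lemma~\ref{lem:rank}. Then $\Phi_T$ is onto for $T=(d+1)H$, every bias and every initial state.
\end{proposition}
(Proof) For $r\in\R$ and an input sequence $u$, define $(r\star u)(t)=\phi^{t}(r)\,u(t)$, where $\phi^t$ is the $t$-th iterate of $\phi$. Since $\phi(rs)=\phi(r)\phi(s)$,
\begin{equation}\label{eq:scale}
\Phi^0_t(r\star u)=\phi^t(r)\,\Phi^0_t(u).
\end{equation}
In particular, $\Phi_t^0$ is odd. Let $\mathcal R_t$ be the set of $y\in\R^F$ such that $\Phi^0_t$ has a continuous right inverse on a neighborhood of $y$. These sets have three properties.
\begin{itemize}
\item[(1)] If $y\in\mathcal R_t$ and $c\ne0$, then $cy\in\mathcal R_t$. This follows from \eqref{eq:scale}.
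\item[(2)] $\mathcal R_t\subseteq\mathcal R_{t+1}$, because we can first apply a zero input.
\item[(3)] If $x\in\R^V$ and $x_F\in\mathcal R_t$, then $\phi(Mx)\in\mathcal R_{t+1}$. Indeed, let $M^+$ be a right inverse of $M$. The map $y\mapsto x+M^+(\phi^{-1}(y)-Mx)$ is a continuous right inverse of one step and sends $\phi(Mx)$ to $x$. Its $S$-component gives the last input. The right inverse of $\Phi^0_t$, applied to its $F$-component, gives the earlier inputs.
\end{itemize}
By the inverse function theorem, there is an input block $\xi$ of length $H$ with $\Phi^0_H(\xi)\in\mathcal R_H$. For $v=(v_0,\dots,v_d)$ in the unit sphere of $\R^{d+1}$, apply the blocks
\[
v_0\star\xi,\quad v_1\star\xi,\quad\dots,\quad v_d\star\xi
\]
in succession. The final state is a continuous odd function of $v$ with values in $\R^d$. By the Borsuk--Ulam theorem, it vanishes for some $v$. Let $v_k$ be the first nonzero entry of this $v$. Block $k$ starts from the zero state, so it ends at $\phi^H(v_k)\Phi^0_H(\xi)$. This point lies in $\mathcal R_{(k+1)H}$ by (1) and (2). Applying (3) along the rest of the trajectory gives
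\[
0\in\mathcal R_T .
\]
Let $y\mapsto u_y$ be a continuous right inverse of $\Phi_T^0$ on a ball $\|y\|\le\varepsilon$.

We now return to \eqref{eq:sys}. By the definition of $p$ and by \eqref{eq:odd}, $\sigma(rs)/\sigma(r)\to\phi(s)$ as $r\to\infty$ for every real $s$. The convergence is locally uniform in $s$, because $\sigma$ is the sum of a nondecreasing and a bounded function and $\phi$ is continuous. Put $r_0=r$ and $r_{t+1}=\sigma(r_t)$, so that every $r_t$ tends to infinity with $r$. Apply the inputs $x_S(t)=r_tu_y(t)$. The rescaled state $\tilde x(t)=x(t)/r_t$ satisfies
\[
\tilde x_F(t+1)=\frac{\sigma\big(r_t(M\tilde x(t)+b/r_t)\big)}{\sigma(r_t)},\qquad \tilde x_F(0)=\frac{x_F(0)}{r}.
\]
By induction on $t$, it converges to the model trajectory with input $u_y$, uniformly in $y$. Thus the continuous map $\Psi_r(y)=\tilde x_F(T)$ converges uniformly to the identity on the ball.

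Given a target $x^*\in\R^F$, the map $y\mapsto y-\Psi_r(y)+x^*/r_T$ sends the ball into itself for large $r$. By Brouwer's theorem it has a fixed point, and at that point $x_F(T)=x^*$. \qed

\section{Controllability for Activation Functions of Slow or Rapid Growth}
For $p=0$ and $p=\infty$ there is no continuous model network. Instead, we show that a large signal sent along a linking cannot be cancelled completely.

\begin{proposition}\label{prop:extreme}
Let $\sigma$ be regular and asymptotically odd, with $p\in\{0,\infty\}$. Suppose that the weights are algebraically independent over $\mathbb Q$ and that there is a linking of length at most $T$. Then $\Phi_T$ is onto for every bias and every initial state.
\end{proposition}
(Proof) Let $U$ be the set of inputs of the linking. Set all other inputs to zero, including $x_S(T)$. Let $\sigma^\circ$ be a continuous odd function that equals $\sigma$ on $[s_0,\infty)$. For $\theta\in[0,1]$, consider the network with activation function $\sigma_\theta=\theta\sigma+(1-\theta)\sigma^\circ$, bias $\theta b$ and initial state $\theta x_F(0)$. Let $\Phi^{(\theta)}:\R^U\to\R^F$ be its end-point map. We claim that
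\begin{equation}\label{eq:proper}
\|\Phi^{(\theta)}(u)\|\to\infty\quad\text{as }\|u\|\to\infty,\text{ uniformly in }\theta .
\end{equation}
The proposition follows from this claim. Indeed, $|U|=d$, and the homotopy $\Phi^{(\theta)}-\theta x^*$ has no zero on a large sphere. It is odd at $\theta=0$, so Borsuk's theorem gives a zero at $\theta=1$.

To prove \eqref{eq:proper}, take any sequence of pairs $(\theta,u)$ with $\|u\|\to\infty$. It suffices to show that $x_F(T)$ is unbounded along it. After passing to a subsequence, each $x_i(t)$ and $z_i(t)$ is either bounded or \emph{large}, meaning that its absolute value tends to infinity. We may also assume that the ratio of any two large quantities converges in $[-\infty,\infty]$. Two large quantities have the \emph{same order} if this limit is finite and nonzero, and they are \emph{twins} if it is $\pm1$. Both are equivalence relations.

By \eqref{eq:odd}, for every $\lambda>1$, all $\theta$ and all sufficiently large $|s|$,
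\[
\lambda^{-1}\sigma(|s|/\lambda)\le|\sigma_\theta(s)|\le\lambda\,\sigma(\lambda|s|).
\]
Hence $x=\sigma_\theta(z)$ is large exactly when $z$ is. For two large pairs $(z,x)$ and $(z',x')$, we also obtain the following.
\begin{itemize}
\item[(A)] If $p=0$ and $z,z'$ have the same order, then $x,x'$ are twins. Indeed, $\lambda^{-2}\le\lim|x/x'|\le\lambda^2$ for every $\lambda>1$.
\item[(B)] If $p=\infty$ and $x,x'$ have the same order, then $z,z'$ are twins. Otherwise we may assume that eventually $|z|\ge\lambda^3|z'|$ for some $\lambda>1$. Then $|x/x'|\ge\lambda^{-2}\sigma(\lambda^2|z'|)/\sigma(\lambda|z'|)\to\infty$.
\end{itemize}

\emph{Counting cancellations.} Let $n_t$ be the number of large states $x_j(t)$, $j\in V$. Let $\omega_t$ and $\tau_t$ be the numbers of orders and twin classes among them, and let $q_t$ be the number of them with $j\in S$. Fix $t<T$ with $n_t\ge1$. Choose one representative state in each order. For each large $x_j(t)$, let $c_j\ne0$ be the limit of its ratio to the representative of its order. Let $\delta$ be the transcendence degree over $\mathbb Q$ of the field generated by the $c_j$.

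Call $i\in F$ \emph{excited} if it has a large in-neighbor at time $t$. If $i$ is not excited, $z_i(t+1)$ is bounded. If $i$ is excited, let $D_i$ be the set of its large in-neighbors of highest order. The ratio of $z_i(t+1)$ to the representative of that order tends to
\[
\ell_i=\sum_{j\in D_i}a_{ij}c_j .
\]
Call $i$ \emph{cancelled} if $\ell_i=0$. Let $k_t$ be the number of excited nodes that are bounded at time $t+1$. All of these are cancelled.

Let $I$ be a set of excited nodes such that each $i\in I$ satisfies $\ell_i=0$, or $\ell_i=\pm\ell_{i'}$ for some excited $i'\notin I$. Then
\begin{equation}\label{eq:trdeg}
|I|\le\delta .
\end{equation}
To see this, solve the equation of each $i\in I$ for one weight in row $i$. The field generated by the $c_j$ and the other $|E|-|I|$ weights then contains all $|E|$ weights. Algebraic independence gives $|E|\le\delta+|E|-|I|$.

Define $\Delta_t=\tau_t-1$ if $p=0$, and $\Delta_t=n_t-\omega_t$ if $p=\infty$. We show that in both cases
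\begin{equation}\label{eq:count}
k_t\le\Delta_t,\qquad \Delta_{t+1}\le\Delta_t-k_t+q_{t+1}.
\end{equation}

We first consider $p=0$. Twins have the same $c_j$ up to sign, and each representative has $c_j=1$. Thus $\delta\le\tau_t-\omega_t$. Let $I$ be the set of cancelled nodes. By \eqref{eq:trdeg}, $k_t\le|I|\le\tau_t-\omega_t\le\Delta_t$. The values $z_i(t+1)$ of the other excited nodes lie in at most $\omega_t$ orders. By (A), their states lie in at most $\omega_t$ twin classes. Therefore
\[
\tau_{t+1}\le\omega_t+(|I|-k_t)+q_{t+1}\le\tau_t-k_t+q_{t+1}.
\]

We next consider $p=\infty$. Here $\delta\le n_t-\omega_t=\Delta_t$. Among the excited nodes that are not cancelled, select one from each twin class of the values $z_i(t+1)$. Suppose that $g$ nodes are selected, and let $I$ consist of all other excited nodes. Twins refer to the same representative, so they have the same $\ell_i$ up to sign. Hence \eqref{eq:trdeg} applies and gives $k_t\le|I|\le\Delta_t$. We have $n_{t+1}=g+|I|-k_t+q_{t+1}$, and (B) gives $\omega_{t+1}\ge g$. This proves \eqref{eq:count}.

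\emph{Following the linking.} Let $A_t$ be the number of walks that occupy a node with a large state at time $t$. At time $t+1$ these walks occupy distinct excited nodes. In addition, every large input belongs to $U$ and is occupied by a further walk. Hence
\begin{equation}\label{eq:active}
A_{t+1}\ge A_t-k_t+q_{t+1}.
\end{equation}
Let $t_0$ be the first time with a large input. All large states at time $t_0$ are inputs, so $A_{t_0}=n_{t_0}\ge1$ and $\Delta_{t_0}\le A_{t_0}-1$. Suppose that $A_t\ge1$ and $\Delta_t\le A_t-1$ for some $t<T$. By \eqref{eq:count} and \eqref{eq:active},
\[
A_{t+1}\ge A_t-\Delta_t\ge1,\qquad \Delta_{t+1}\le A_t-1-k_t+q_{t+1}\le A_{t+1}-1 .
\]
By induction $A_T\ge1$, so $x_F(T)$ has a large entry. \qed

\section{Lower Bounds for Asymmetric Activation Functions}\label{sec:lower}
We now prove the converse. The construction uses only positive weights, as in the model of \cite{sun}.

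\begin{proposition}\label{prop:lower}
Let $\sigma$ be regular and not asymptotically odd. For every positive multiple $n$ of $4$, there is a graph with $n$ nodes, indegrees and outdegrees at most $4$, and a Lin set of size one, with the following property. For a nonempty open set of positive weights and all sufficiently small biases, at least $n/4+1$ control nodes are required.
\end{proposition}
(Proof) For some $\lambda>1$, one of the inequalities in \eqref{eq:odd} fails at arbitrarily large $s$. Fix $\mu\in(1,\lambda)$. If the left one fails, (R2) gives $\lim_{s\to\infty}|\sigma(-\lambda s)|/\sigma(s)\le1/\lambda$. Hence
\begin{equation}\label{eq:dom}
\sigma(s)\ge\mu\,|\sigma(-\mu s)|\qquad\text{for all sufficiently large }s .
\end{equation}
If the right one fails, (R2) gives $\lim_{s\to\infty}|\sigma(-s)|/\sigma(\lambda s)\ge\lambda$, so \eqref{eq:dom} holds for the function $-\sigma(-s)$. Passing to this function negates the states and biases and preserves the weights. We may therefore assume \eqref{eq:dom}, and from now on we use only this inequality and (R1).

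For $x\in\R^3$, put $y(x)=-\min(x_1,x_2)$. With a large constant $y_0>0$, let
\[
W=\{x\in\R^3:\ y(x)\ge y_0,\ \ -y(x)\le x_i\le\mu\,y(x)\text{ for }i=1,2,3\}.
\]
Suppose that $x=\sigma(z)\in W$. If $y_0$ is large enough, the equation $\sigma(-h)=-y(x)$ has a unique solution $h$, and $h$ is large. By \eqref{eq:dom}, $\sigma(h/\mu)\ge\mu y(x)$. By (R1), it follows that $\min(z_1,z_2)=-h$ and $-h\le z_i\le h/\mu$ for all $i$. With $\eta=(1-1/\mu)/2$, we obtain
\begin{equation}\label{eq:cone}
\|z\|\ge1,\qquad z_1+z_2-\eta z_3\le-\eta\|z\| .
\end{equation}

Put $\beta=24/\eta$ and
\[
M_*=\begin{pmatrix}2&2&\beta&1\\ 1&1&\beta&2\\ 2/\eta&2/\eta&2\beta/\eta&3/\eta\end{pmatrix}.
\]
Let $\xi=(x,u)\in\R^3\times\R$ be nonzero, and suppose that $z=M_*\xi$ satisfies the second inequality of \eqref{eq:cone}. With $P=x_1+x_2$, we have
\[
z_1+z_2-\eta z_3=P,\qquad 2z_1-z_2=3P+\beta x_3 .
\]
Thus $P\le-\eta\|z\|\le0$. This gives $|P|\le2y(x)$ and $\max(x_1,x_2)\le y(x)$. Moreover, $\beta|x_3|\le3\|z\|+3|P|\le6|P|/\eta$, so $|x_3|\le y(x)/2$. If $y(x)=0$, then $x=0$ and $z=0$, and hence $\xi=0$. Therefore
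\begin{equation}\label{eq:strict}
y(x)>0,\qquad\max(x_1,x_2)<\mu\,y(x),\qquad|x_3|<y(x).
\end{equation}

We claim that there is $\varepsilon>0$ such that, whenever $0<\delta<\varepsilon$, $\|M-M_*\|<\varepsilon$ and $\|b\|<\varepsilon$,
\begin{equation}\label{eq:back}
\sigma\big(\delta M(x,u)+b\big)\in W\ \Longrightarrow\ x\in W\qquad\text{for all }(x,u).
\end{equation}
Otherwise there are $\delta_k\to0$, $M_k\to M_*$, $b_k\to0$ and points $\xi_k$ violating \eqref{eq:back}. The vectors $z^k=\delta_kM_k\xi_k+b_k$ satisfy \eqref{eq:cone}. Hence $\delta_k\|\xi_k\|$ is eventually bounded away from zero, and $\|\xi_k\|\to\infty$. Along a subsequence, $\xi_k/\|\xi_k\|\to\xi\neq0$ and $z^k/(\delta_k\|\xi_k\|)\to M_*\xi$. So $\xi$ satisfies \eqref{eq:strict}. These inequalities are strict and homogeneous, and $\|\xi_k\|\to\infty$. Thus the state part of $\xi_k$ lies in $W$ for large $k$, a contradiction.

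Now take a directed path with $n/4$ nodes. Attach to each path node its own triple of new nodes, with all nine edges inside the triple, loops included, and an edge from the path node to each of the three. The first node of the path is a Lin set. Give each triple weights $\delta M$ and biases $b$ as in \eqref{eq:back}, with $M$ positive, and give the path arbitrary positive weights. A triple without a control node cannot be steered from $0\notin W$ into $W$. The first node of the path has no in-neighbor, so it must also be a control node. \qed

\medskip\noindent
(Proof of Theorem~\ref{thm:main}) Assume (a), and let $S$ be a Lin set. If $0<p<\infty$, then (L2) implies that $M$ has rank $d$ for almost all weights. Lemma~\ref{lem:rank} and Proposition~\ref{prop:power} show that $\Phi_T$ is onto for $T=(d+1)n^2\le n^3$. If $p\in\{0,\infty\}$, we apply Lemma~\ref{lem:link} and Proposition~\ref{prop:extreme} with $T=n(n-1)$, since almost all weight vectors are algebraically independent. The exceptional weights do not depend on the biases or the initial state, and there are finitely many sets $S$. Together with Lemma~\ref{lem:nec}, this proves (b) and the last sentence of the theorem. Lemma~\ref{lem:nec} also shows that (b) implies (c). Proposition~\ref{prop:lower} shows that (c) implies (a). \qed

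\begin{remark}\rm
For Leaky-ReLU, the case $n=4$ of Proposition~\ref{prop:lower} shows that edge reversal is not a duality for individual networks. Write $\delta M=[A\ B]$, and take small $\delta$ and small positive biases. In the edge-reversed network, the triple follows the contraction $x\mapsto\sigma(A^{\mathsf T}x+b)$, and the fourth node reveals $B^{\mathsf T}x(t)$ for all $t\ge0$. Every trajectory converges to the positive fixed point $(I-A^{\mathsf T})^{-1}b$, so it eventually obeys affine dynamics. For almost all such weights, $(A,B)$ satisfies Kalman's rank condition and $A$ is invertible. By the first property, two trajectories with equal outputs eventually coincide. By the second, they coincide from the start. The reversed network is thus observable from one node, whereas the original network needs two control nodes. This does not affect the class-wide bounds of \cite{sun}.
\end{remark}

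\section{Extension to Networks with Polynomial Update Functions}
The method does not require the update to be a function of a weighted sum. Consider the network $x_i(t+1)=f_i(x(t))$, where $f_i$ is a polynomial of degree at most $p$ in the states of the in-neighbors of $i$. Let $g_i$ be its homogeneous part of degree $p$. All monomials in these states are allowed.

\begin{theorem}\label{thm:poly}
Let $p$ be an odd positive integer. For every graph, almost all coefficients of the $g_i$ and all lower-order coefficients, the network is controllable from $S$ if and only if $S$ is a Lin set. In that case $n^3+1$ steps suffice.
\end{theorem}
(Proof) Condition (L1) is necessary as before. If (L2) fails, Hall's theorem gives $k$ nodes of $F$ with fewer than $k$ in-neighbors. A polynomial map in fewer than $k$ variables cannot cover $\R^k$.

Let $S$ be a Lin set, let $g=(g_i)_{i\in F}$, and let $\Phi^0_T$ now be the end-point map of $x_F(t+1)=g(x(t))$ with $x_F(0)=0$. It satisfies \eqref{eq:scale} with $\phi(s)=s^p$. We impose two conditions on $g$.
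\begin{itemize}
\item The $d$ forms obtained by setting the variables outside $m(F)$ to zero have no common nonzero complex root. This says that their resultant is nonzero, and it holds for $g_i=x_{m(i)}^p$.
\item The open set $O$ of input blocks at which $\Phi^0_H$ has rank $d$ is nonempty. By Lemma~\ref{lem:rank}, this holds for some $g$ of the form $\phi(Mx)$.
\end{itemize}
Each condition therefore fails only on a proper algebraic set of coefficients.

By the first condition, once the variables outside $m(F)$ are fixed, an equation $g(x)=y$ has no complex solution at infinity. It thus has finitely many solutions, and every fiber of $g$ has dimension at most $|S|$. We use the standard dimension theory of semialgebraic sets \cite{dries}. The map from an initial state and $t$ input vectors to the final state is a composition of $t$ maps with fibers of dimension at most $|S|$. Its zero set hence has codimension at least $d$. Since $\Phi_H^0$ is a submersion on $O$, we obtain:
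\begin{itemize}
\item[$(*)$] Among the input sequences of a given length whose first block lies in $O$, those that lead from $0$ to $0$ form a set of codimension at least $d$.
\end{itemize}
Let $\xi=(\xi_{jk})_{1\le j\le k\le d}$ be a family of input blocks with $\xi_{kk}\in O$. For $v\in\R^d$, let $u_v$ consist of $d$ blocks, the $k$-th being $\sum_{j\le k}v_j\star\xi_{jk}$. Fix $v\ne0$ with first nonzero entry $v_k$. The blocks before $k$ vanish, block $k$ lies in $O$ by \eqref{eq:scale}, and blocks $k,\dots,d$ are given by a linear map of $\xi$ of full row rank. By $(*)$, the set of $\xi$ with $\Phi^0_{dH}(u_v)=0$ has codimension at least $d$.

The unit sphere of $\R^d$ has dimension $d-1$, so some $\xi$ avoids these sets for all $v$ on the sphere. For this $\xi$, the odd map $v\mapsto\Phi^0_{dH}(u_v)$ has odd degree on the unit ball. Apply the inputs $r_tu_v(t)$, with $r_t=r^{p^t}$, to the actual network. As in Proposition~\ref{prop:power}, $(x_F(dH)-x^*)/r_{dH}$ converges to this odd map as $r\to\infty$, uniformly on the ball. For large $r$ it therefore has a zero. Finally, $dH\le n^3$. \qed

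For even $p\ge2$, the statement already fails for a single edge, because a polynomial of even degree in one variable is not surjective.

\section{Conclusions}
Among activation functions that are regular at infinity, Lin's theorem holds globally exactly for the asymptotically odd ones. For these functions, almost all weights and all biases, the minimum number of control nodes is $n+N-\nu$, and an optimal set is found by one maximum matching computation. For every other regular function, the linear prediction can fail by a constant fraction of the nodes on an open set of positive weights and small biases. Symmetry at infinity, and not invertibility, is thus the property on which the linear criterion depends.

We do not know whether the horizon $n^3+1$ can be reduced to $O(n)$. The case in which different nodes have asymptotically odd activation functions with different growth indices also remains open.

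\end{document}
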